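\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[An interpolation principle for Schwarz preconditioners]{An interpolation principle for Schwarz preconditioners of fractional graph Laplacians, and its failure in $H(\dv)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

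\begin{abstract}
A fractional power $A^s$ can be preconditioned by replacing each local solve in an additive Schwarz method by its fractional power. We ask whether efficiency for $s=0$ and $s=1$ implies efficiency in between. For one-level methods and weighted graph Laplacians it does: the sum of the local powers is spectrally equivalent to the power of the sum, with constants depending only on the maximal number of subdomains sharing a node. With a coarse space it does not. We show, however, that from any two-level overlapping method for a graph Laplacian, with exact solves and condition number $K$, one obtains preconditioners for $A^s$, $0<|s|<1$, with condition number $O(K^{|s|})$. They use $O(\log\kappa(A))$ rescaled copies of the coarse space, and the logarithm cannot be avoided in general. This covers Lagrange and Raviart--Thomas discretizations of scalar diffusion, of fixed degree on shape-regular meshes, with arbitrary positive elementwise constant coefficients. For $H(\dv)$ operators with jumping coefficients, we show that B{\ae}rland's multigrid preconditioner can lose the factor $\kappa(A)^{s(1-s)}$, which is the largest loss possible.
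\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

The subject of this paper is the preconditioning of the equation
\[
A^s u=f,
\]
where $A$ is a discrete elliptic operator on a finite-dimensional Hilbert space $V$, and $s\in[-1,1]$. Both signs of $s$ occur in multiphysics problems with interface constraints. Suppose that $V$ is a sum of subspaces $V_i$. Let $Q_i$ be the orthogonal projection onto $V_i$, and let $A_i=Q_iA|_{V_i}$. For $s\in[0,1]$, a natural preconditioner is
\begin{equation}
\label{eq:Rs}
R_s=\sum_{i}A_i^{-s}Q_i .
\end{equation}
Here $R_1$ is the usual additive Schwarz operator. With a multilevel family of subspaces, \eqref{eq:Rs} was proposed for the Laplacian by B{\ae}rland, Kuchta and Mardal \cite{BKM}. B{\ae}rland \cite{B} applied it to the $H(\dv)$ operator $\Lambda=I-\nabla\dv$, and composed the result with the gradient and the divergence to precondition negative powers of the Laplacian.

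The guiding idea stated in \cite{B} is that a method of this kind which works for $s=0$ and $s=1$ should, by interpolation, work for all $s$ in between. One half of this is known. As observed in \cite{BKM,B}, Jensen's operator inequality gives
\begin{equation}
\label{eq:jensen-half}
R_s\le \lmax(R_0)^{1-s}R_1^s ,
\end{equation}
so upper bounds for the spectrum of $R_sA^s$ interpolate. For the lower bound, both papers turn to two-level error estimates, which rest on elliptic regularity in \cite{BKM} and are assumed in \cite{B}. We ask whether the idea itself is correct. \emph{Can \eqref{eq:jensen-half} be reversed, and do the condition numbers $\kappa(R_0)$ and $\kappa(R_1A)$ control $\kappa(R_sA^s)$?} The difficulty is that a lower bound amounts to a stable decomposition. The decompositions for $s=0$ and $s=1$ need not be the same, so there is no operator to interpolate. The question matters most for rough coefficients, where uniform regularity estimates are unavailable but good preconditioners for $A$ are known.

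The answer has three parts. In the first two, $A$ is a positive definite graph Laplacian with arbitrary weights, and the local spaces are given by arbitrary sets of nodes, with each node in at least one and at most $N$ of them.

Firstly, for one-level methods the answer is yes. We prove that $R_s\ge(2N+1)^{-s}R_1^s$. If some node lies in only one subdomain, we also prove that
\[
\kappa(R_sA^s)\le\kappa(R_0)^{1-s}\kappa(R_1A)^s ,
\]
with no additional constant (Theorems \ref{thm:reverse} and \ref{thm:exact}).

Secondly, the answer is no once a coarse space $V_0$ is added, but the method can be repaired. Let $K$ be the condition number of the two-level method for $A$. We multiply $V_0$ by about $\log_2\kappa(A)$ explicit cut-off functions, and obtain preconditioners $B_s$ with
\[
\kappa(B_sA^s)\le C(N)\,K^{|s|},\qquad 0<|s|<1
\]
(Theorem \ref{thm:twolevel}). Nothing is assumed about $V_0$, and negative exponents are included. For each $s\in(0,1)$ there are examples with $\dim V_0=1$ and bounded $K$ in which every uniformly efficient coarse correction of $R_s$ has rank at least of order $\log\kappa(A)$ (Theorem \ref{thm:log}).

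Thirdly, in $H(\dv)$ both answers are no. In general, no more than a factor $\kappa(A)^{s(1-s)}$ can be lost. The patch smoother of \cite{B} loses this factor in \eqref{eq:jensen-half}, already for constant coefficients (Theorem \ref{thm:gap}). When the two coefficients of $\Lambda$ jump on four triangles, both preconditioners of \cite{B} can lose it in the condition number, while staying uniform for $s=0$ and $s=1$ (Theorem \ref{thm:hdiv}). This does not contradict the condition number estimates of \cite{B}, which concern constant coefficients.

Multilevel preconditioners in fractional Sobolev spaces have been studied by many authors. Computable norms of positive and negative order were given in \cite{BPV}. Uniform preconditioners of negative order were obtained in \cite{Fuhrer,SvV}, and the integral fractional Laplacian is treated in \cite{BNWX,FHMP}. These works use the approximation properties of a mesh hierarchy in unweighted spaces. Methods based on quadrature or rational approximation \cite{BP,HLMMV,BHKMZ} apply to general $A$, but they presuppose an efficient solver for each of several shifted operators $A+t$. For $s=1$, spectral coarse spaces \cite{GE,GenEO} give condition numbers independent of the coefficients. Theorem \ref{thm:twolevel} carries such bounds for scalar diffusion over to fractional powers of either sign, and no further eigenvalue problem has to be solved. We are not aware of an earlier result that deduces bounds for $A^s$ from the condition number of a given overlapping Schwarz method alone.

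Our tools are classical. We use the ground state representation (cf.\ \cite{FS}), and the positivity of Schwarz iterations for $M$-matrices (cf.\ \cite{FrSz}). The cut-off functions are built from local versions of the landscape function of \cite{FM}. That subspaces and quotients need not interpolate is well known \cite{LM,Janson}, and the example in Theorem \ref{thm:log} is a weighted discrete form of the exceptional space $H^{1/2}_{00}$ of Lions and Magenes.

Section \ref{sec:preliminaries} fixes notation and relates finite element operators to graph Laplacians. One-level methods are analyzed in section \ref{sec:onelevel}, and the two-level preconditioners are constructed in section \ref{sec:twolevel}. Section \ref{sec:examples} contains the counterexamples.

\section{Preliminaries}
\label{sec:preliminaries}

All spaces are real and finite-dimensional. Let $V$ have inner product $(\cdot,\cdot)$ and norm $\norm{\cdot}$, and let $A$ be symmetric positive definite (SPD) on $V$. For $t\ge0$ we write
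\[
a(u,v)=(Au,v),\qquad a_t(u,v)=a(u,v)+t(u,v),
\]
and abbreviate $a(u)=a(u,u)$ and $a_t(u)=a_t(u,u)$. Inequalities between symmetric operators refer to their quadratic forms. For an operator $T$ with positive eigenvalues, $\kappa(T)=\lmax(T)/\lmin(T)$. For a subspace $W$, we let $Q_W$ be the orthogonal projection onto $W$ and set $A_W=Q_WA|_W$. The spectrum of $A_W$ lies in $[\lmin(A),\lmax(A)]$. The symbols $\lesssim$ and $\simeq$ hide positive constants, whose dependence is specified where they are used.

Let $s\in[0,1]$. The L\"owner--Heinz inequality says that $0\le A\le A'$ implies $A^s\le (A')^s$. Jensen's operator inequality says that $T^*(A')^sT\le(T^*A'T)^s$ whenever $T:V\to V'$ is a contraction and $A'\ge0$ on $V'$; see \cite{HP} and \cite[Lemma 2.1]{B}. Together they give the following interpolation inequality, where primes refer to $V'$. If $\norm{Tu}'^{\,2}\le C_0\norm{u}^2$ and $a'(Tu)\le C_1a(u)$ for all $u\in V$, then
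\begin{equation}
\label{eq:heinz}
((A')^sTu,Tu)'\le C_0^{1-s}C_1^s\,(A^su,u).
\end{equation}
We also need the formula
\begin{equation}
\label{eq:integral}
x^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{t^{-s}}{x+t}\,dt,\qquad x>0,\quad 0<s<1.
\end{equation}

\subsection{Fractional Schwarz operators}
Let $V=\sum_{i\in\I}V_i$, with $\I$ finite. If $D_i$ is SPD on $V_i$, then $\sum_iD_i^{-1}Q_i$ is SPD, and (cf.\ \cite[Ch.~2]{TW})
\begin{equation}
\label{eq:asm}
\Big(\big(\textstyle\sum_iD_i^{-1}Q_i\big)^{-1}u,u\Big)=\min\Big\{\sum_i(D_iu_i,u_i)\,:\,u=\sum_iu_i,\ u_i\in V_i\Big\}.
\end{equation}
Besides the operators $R_s$ of \eqref{eq:Rs}, we use the Schwarz operators of the shifted problems,
\[
G_t=\sum_{i\in\I}(A_i+t)^{-1}Q_i,\qquad t\ge0 .
\]
Applying \eqref{eq:integral} to each $A_i$, we see that for any SPD operator $D$ and $0<s<1$,
\begin{equation}
\label{eq:shift-to-power}
G_t^{-1}\le D+t\ \text{ for all }t>0\qquad\Longrightarrow\qquad R_s\ge D^{-s}.
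\end{equation}

The next lemma records what is true without further structure. Its upper bound is \eqref{eq:jensen-half}. Its lower bound is a simple converse of Kantorovich type, cf.\ \cite{FMPS}.

\begin{lemma}
\label{lem:general}
For any subspaces with sum $V$ and any $s\in[0,1]$,
\begin{equation}
\label{eq:general}
\lmin(R_0)^{1-s}\kappa(A)^{-s(1-s)}R_1^s\le R_s\le\lmax(R_0)^{1-s}R_1^s .
\end{equation}
Consequently,
\begin{equation}
\label{eq:general-kappa}
\kappa(R_sA^s)\le\kappa(A)^{s(1-s)}\,\kappa(R_0)^{1-s}\,\kappa(R_1A)^s .
\end{equation}
\end{lemma}
\begin{proof}
The upper bound is Jensen's inequality for the contraction $u\mapsto\lmax(R_0)^{-1/2}(Q_iu)_i$ into $\bigoplus_iV_i$ and the operator $\bigoplus_iA_i^{-1}$. For the lower bound, scale $A$ so that its spectrum lies in $[1,\kappa]$, with $\kappa=\kappa(A)$. On this interval $x^{-s}\ge\kappa^{-s}$ and $x^{-s}\ge x^{-1}$. By the inequality of arithmetic and geometric means,
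\[
R_s\ge(1-s)\kappa^{-s}\lmin(R_0)+sR_1\ge\big(\kappa^{-s}\lmin(R_0)\big)^{1-s}R_1^s .
\]
Finally, $\lmin(R_1A)^sA^{-s}\le R_1^s\le\lmax(R_1A)^sA^{-s}$ by the L\"owner--Heinz inequality, which gives \eqref{eq:general-kappa}.
\end{proof}

\subsection{Graph Laplacians}
\label{sec:graph}
Let $(X,E)$ be a finite graph, and $V=\reals^X$. Products of, and inequalities between, elements of $V$ are pointwise. For an edge $e$ with end points $x,y$, taken in a fixed order, we set
\[
(\delta u)_e=u(x)-u(y),\qquad \bar u_e=\tfrac12\big(u(x)+u(y)\big).
\]
Then $\delta(uv)=\bar u\,\delta v+\bar v\,\delta u$. We call $A$ a \emph{graph Laplacian} if it is SPD and
\begin{equation}
\label{eq:graph}
\norm{u}^2=\sum_{x\in X}m_xu(x)^2,\qquad a(u)=\sum_{e\in E}c_e(\delta u)_e^2+\sum_{x\in X}b_xu(x)^2,
\end{equation}
with weights $m_x>0$, $c_e>0$ and $b_x\ge0$. For a function $\xi$ on the edges, we write $|\xi|_E^2=\sum_{e\in E}c_e\xi_e^2$.

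A \emph{cover of multiplicity $N$} is a family of nonempty sets $X_i\subset X$, $i\in\I$, with union $X$, such that the largest number of sets containing one node is $N$. The space $V_i$ consists of the functions vanishing outside $X_i$. Then $Q_i$ is multiplication by $\one_{X_i}$, and $1\le R_0\le N$. An edge meets at most $2N$ of the sets, so for $t\ge0$ and $u_i\in V_i$,
\begin{equation}
\label{eq:overlap}
a_t\Big(\sum_iu_i\Big)\le2N\sum_ia_t(u_i),\qquad\text{and hence}\qquad G_t\le2N(A+t)^{-1}.
\end{equation}

We use three standard facts on nonnegative matrices and $M$-matrices \cite{BePl}. The operators $(A_i+t)^{-1}$, $t\ge0$, preserve nonnegativity. If the graph is connected, $f\ge0$ and $f\ne0$, then $A^{-1}f>0$. Lastly, the spectral radius of a nonnegative matrix is an eigenvalue, with a nonnegative eigenvector.

We also use the ground state representation
\begin{equation}
\label{eq:ground}
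a_t(\phi w)=\sum_{e=\{x,y\}}c_e\,\phi(x)\phi(y)\,(\delta w)_e^2+a_t(\phi,\phi w^2),\qquad \phi,w\in V.
\end{equation}
It follows from the identity $(\delta(\phi w))^2-\delta\phi\,\delta(\phi w^2)=\phi(x)\phi(y)(\delta w)^2$ on each edge.

\subsection{Finite element operators}
\label{sec:fem}
Suppose that $\norm{u}'^{\,2}$ and $a'(u)$ are quadratic forms on $\reals^X$ lying between $\Gamma^{-1}$ and $\Gamma$ times those in \eqref{eq:graph}. By \eqref{eq:heinz}, the forms $((A')^su,u)'$ and $(A^su,u)$ then differ by at most the factor $\Gamma$ for $s\in[0,1]$, and the same holds for the local operators. By \eqref{eq:asm} and \eqref{eq:heinz}, it also holds for the forms of $R_s^{-1}$ and $R_1^{-s}$. In particular, a preconditioner for the matrix of $(A^s\cdot,\cdot)$, or for its inverse, serves for the corresponding primed matrix, at the price of a factor $\Gamma^2$ in the condition number. The inverse matrix represents the negative power as a map from dual vectors to coefficient vectors, as in \cite[Remark 2]{B}.

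This applies to scalar diffusion. Let $\T_h$ be a shape-regular simplicial mesh of a polyhedral domain $\Omega\subset\reals^d$, and let $\alpha,\beta>0$ be constant on each element. For a polynomial $u$ of fixed degree on $T\in\T_h$, scaling gives
\begin{equation}
\label{eq:scaling}
\int_Tu^2\simeq h_T^d\sum_xu(x)^2,\qquad\int_T|\nabla u|^2\simeq h_T^{d-2}\sum_{x,y}\big(u(x)-u(y)\big)^2,
\end{equation}
where the sums run over the Lagrange nodes of $T$. So on Lagrange elements with Dirichlet conditions, the forms $\int\beta^{-1}u^2$ and $\int\alpha^{-1}|\nabla u|^2$ are equivalent to a pair \eqref{eq:graph}.

The same is true for the mixed Laplacian used in \cite{B}. Let $S_h$ be the discontinuous piecewise polynomials of degree $r$, with inner product $\int\beta^{-1}uv$. Let $\Sigma_h$ be the Raviart--Thomas space of index $r$, with inner product $(\sigma,\tau)_\alpha=\int\alpha\,\sigma\cdot\tau$. Define $\nabla_h:S_h\to\Sigma_h$, $A_h$ and $\Lambda_h$ by
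\begin{equation}
\label{eq:mixed}
(\nabla_hu,\tau)_\alpha=-\int_\Omega u\dv\tau,\qquad A_h=\nabla_h^*\nabla_h,\qquad\Lambda_h=I+\nabla_h\nabla_h^* .
\end{equation}
Then $(\Lambda_h\tau,\tau)_\alpha=\int\alpha|\tau|^2+\beta(\dv\tau)^2$, and $\alpha=\beta=1$ gives the operators of \cite{B}. For a facet $F$, let $\alpha_F$ be the sum of the values of $\alpha$ on the adjacent elements. The normal traces of $\tau$ and its $L^2$ projections $\pi_T\tau$ onto $P_{r-1}(T)^d$ are independent degrees of freedom, and
\[
(\tau,\tau)_\alpha\simeq\sum_T\alpha_T\int_T|\pi_T\tau|^2+\sum_F\alpha_Fh_F\int_F(\tau\cdot n)^2 .
\]
Integrating by parts on each element in \eqref{eq:mixed} and taking the supremum over $\tau$, we get
\[
(\nabla_hu,\nabla_hu)_\alpha\simeq\sum_T\alpha_T^{-1}\int_T|\nabla u|^2+\sum_F(\alpha_Fh_F)^{-1}\int_F[u]^2 ,
\]
where $[u]$ is the jump, or the trace on $\partial\Omega$. By \eqref{eq:scaling} and its analogue on facets, we again obtain a pair \eqref{eq:graph}. In both cases $\Gamma$ depends only on $d$, the degree and the shape regularity, and not on $\alpha$ or $\beta$.

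\section{One-level methods for $A^s$}
\label{sec:onelevel}

In this section $A$ is a graph Laplacian, and the spaces $V_i$ come from a cover of multiplicity $N$. In view of \eqref{eq:asm} and \eqref{eq:shift-to-power}, we need decompositions that are good for $a(\cdot)$ and $\norm{\cdot}$ at the same time. A decomposition can only be large in $\norm{\cdot}$ if its terms cancel. We first show that the cancellation can always be removed by truncation.

\begin{lemma}
\label{lem:truncation}
Let $u=\sum_iu_i$ with $u_i\in V_i$. Then there are $v_i\in V_i$ such that
\[
u=\sum_iv_i,\qquad\sum_i|v_i|=|u|,\qquad\sum_ia(v_i)\le a(u)+\sum_ia(u_i).
\]
\end{lemma}
\begin{proof}
For $z\in\reals^\I$, let $\sigma(z)=\sum_iz_i$. If $\sigma(z)>0$, there is a unique real $\theta$ with $\sum_i(z_i-\theta)_+=\sigma(z)$. It is nonnegative, since $\sum_i(z_i)_+\ge\sigma(z)$. We set $\Phi_i(z)=(z_i-\theta)_+$. We further set $\Phi(z)=0$ if $\sigma(z)=0$, and $\Phi(z)=-\Phi(-z)$ if $\sigma(z)<0$. In all cases
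\begin{equation}
\label{eq:Phi}
\sum_i\Phi_i(z)=\sigma(z),\qquad\sum_i|\Phi_i(z)|=|\sigma(z)|,\qquad z_i=0\ \Rightarrow\ \Phi_i(z)=0 .
\end{equation}
We claim that, in the Euclidean norm,
\begin{equation}
\label{eq:Phi-lip}
|\Phi(z)-\Phi(z')|^2\le|z-z'|^2+\sigma(z-z')^2 .
\end{equation}
For nonempty $S\subset\I$, let $\theta_S(z)=\big(\sum_{i\in S}z_i-\sigma(z)\big)/|S|$, and consider the closed convex cone
\[
C_S=\{z\,:\,z_i\ge\theta_S(z)\text{ for }i\in S,\quad z_i\le\theta_S(z)\text{ for }i\notin S\}.
\]
These cones cover $\{\sigma>0\}$, as is seen by taking $S=\{i:z_i>\theta\}$. Being closed, the cones $\pm C_S$ therefore cover $\reals^\I$. On $\pm C_S$, the map $\Phi$ agrees with the linear map
\[
L_Sz=P_Sz+\sigma(z)\one_S/|S|,
\]
where $P_S$ is the orthogonal projection onto the vectors with support in $S$ and zero sum. The two terms are orthogonal, so $|L_Sz|^2\le|z|^2+\sigma(z)^2$. The segment from $z$ to $z'$ splits into finitely many closed segments, each in one cone. Adding the bounds on these gives \eqref{eq:Phi-lip}.

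Now let $v_i(x)=\Phi_i\big((u_j(x))_{j\in\I}\big)$. By \eqref{eq:Phi}, $v_i\in V_i$ and the first two assertions hold. In particular $\sum_iv_i^2\le u^2$ at each node. By \eqref{eq:Phi-lip}, $\sum_i(\delta v_i)^2\le\sum_i(\delta u_i)^2+(\delta u)^2$ on each edge. Summing with the weights $b_x$ and $c_e$ gives the last assertion.
\end{proof}

We can now reverse \eqref{eq:jensen-half}. Note that $R_1$ is not assumed to be a good preconditioner.

\begin{theorem}
\label{thm:reverse}
For every graph Laplacian, every cover of multiplicity $N$, and every $s\in(0,1)$,
\[
(2N+1)^{-s}\Big(\sum_iA_i^{-1}Q_i\Big)^s\le\sum_iA_i^{-s}Q_i\le N^{1-s}\Big(\sum_iA_i^{-1}Q_i\Big)^s .
\]
\end{theorem}
\begin{proof}
The upper bound is in Lemma \ref{lem:general}. Given $u$, use \eqref{eq:asm} to choose a decomposition with $\sum_ia(u_i)=(R_1^{-1}u,u)$, and let $v_i$ be as in Lemma \ref{lem:truncation}. By \eqref{eq:asm} and \eqref{eq:overlap},
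\[
(G_t^{-1}u,u)\le\sum_ia_t(v_i)\le(2N+1)(R_1^{-1}u,u)+t\norm{u}^2 .
\]
Now apply \eqref{eq:shift-to-power} with $D=(2N+1)R_1^{-1}$.
\end{proof}

For the smallest eigenvalue of $R_sA^s$, the factor $2N+1$ can be avoided. To this end we replace the truncation by a partition of unity, obtained from a Perron vector.

\begin{lemma}
\label{lem:pou}
Let $\lambda=\lmin(R_1A)$. There are $\vartheta_i\in V_i$ with $\vartheta_i\ge0$ and $\sum_i\vartheta_i=1$ such that
\[
\sum_ia(\vartheta_iu)\le\max(1,\lambda^{-1})\,a(u),\qquad u\in V.
\]
\end{lemma}
\begin{proof}
All operators act separately on the connected components, so we may assume that the graph is connected. Let $f\ge0$ and $v=A_i^{-1}Q_if\ge0$. Then $f-Av$ vanishes on $X_i$. Outside $X_i$ we have $v=0$, and hence $Av\le0$. Thus $I-AA_i^{-1}Q_i$ is a nonnegative matrix, and so is the sum $|\I|-AR_1$ of these matrices. Its eigenvalues are real and nonnegative, because $A_i^{-1}Q_i\le A^{-1}$. Its spectral radius is therefore $|\I|-\lambda$, and there is an $f\ge0$, $f\ne0$, with $AR_1f=\lambda f$.

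With this $f$, set $\phi=A^{-1}f>0$ and $\phi_i=\lambda^{-1}A_i^{-1}Q_if\ge0$. Then $\sum_i\phi_i=\phi$, and we take $\vartheta_i=\phi_i/\phi$. Write $u=\phi w$. Since $\phi_iw^2\in V_i$, we have $a(\phi_i,\phi_iw^2)=\lambda^{-1}(f,\phi_iw^2)$. Moreover, $\sum_i\phi_i(x)\phi_i(y)\le\phi(x)\phi(y)$. By \eqref{eq:ground},
\[
\sum_ia(\phi_iw)\le\sum_{e=\{x,y\}}c_e\,\phi(x)\phi(y)(\delta w)_e^2+\lambda^{-1}(f,\phi w^2).
\]
Both terms on the right are nonnegative. Without the factor $\lambda^{-1}$, their sum is $a(u)$, again by \eqref{eq:ground}.
\end{proof}

\begin{theorem}
\label{thm:exact}
For every graph Laplacian, every cover, and every $s\in(0,1)$,
\begin{equation}
\label{eq:lmin}
\lmin(R_sA^s)\ge\min\big(1,\lmin(R_1A)\big)^s .
\end{equation}
If some node lies in exactly one of the sets $X_i$, then
\begin{equation}
\label{eq:exact}
\kappa(R_sA^s)\le\kappa(R_0)^{1-s}\,\kappa(R_1A)^s .
\end{equation}
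\end{theorem}
\begin{proof}
Since $\sum_i\vartheta_i^2\le1$, Lemma \ref{lem:pou} and \eqref{eq:asm} give $G_t^{-1}\le\max(1,\lambda^{-1})A+t$. So \eqref{eq:lmin} follows from \eqref{eq:shift-to-power}. If $x$ lies only in $X_i$, and $f=\one_{\{x\}}$, then $(R_1f,f)=(A_i^{-1}Q_if,f)\le(A^{-1}f,f)$. In that case $\lambda\le1$ and $\lmin(R_0)=1$. By \eqref{eq:general} and the L\"owner--Heinz inequality, $\lmax(R_sA^s)\le\lmax(R_0)^{1-s}\lmax(R_1A)^s$, and \eqref{eq:exact} follows.
\end{proof}

Equality holds in \eqref{eq:exact} for the Jacobi method when $A$ has constant diagonal.

\section{Two-level preconditioners for $A^s$ and $A^{-s}$}
\label{sec:twolevel}

We keep the setting of section \ref{sec:onelevel}, and add an arbitrary subspace $V_0\subset V$. Sums over $i$ still run over $\I$, which does not contain $0$. The two-level method for $A$ and its condition number are
\begin{equation}
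\label{eq:K}
B=A_{V_0}^{-1}Q_{V_0}+R_1,\qquad K=\kappa(BA).
\end{equation}
As $BA$ is a sum of $a$-orthogonal projections, $\lmax(BA)\ge1$, and so $B^{-1}\le KA$. By \eqref{eq:asm}, every $u\in V$ has a decomposition
\begin{equation}
\label{eq:stable}
u=u_0+\sum_iu_i,\qquad u_0\in V_0,\quad u_i\in V_i,\qquad\sum_ia(u_i)\le Ka(u).
\end{equation}
\emph{In this section, hidden constants depend only on $N$.}

\subsection{Shifted problems}
The coarse component $u_0$ may be much larger than $u$ in $\norm{\cdot}$, and truncation would take it out of $V_0$. Instead, we switch off the coarse space where the local solves for $A+t$ are sufficient by themselves. This region is detected by applying $tG_t$ to the constant function. Fix $t>0$, and define
\begin{equation}
\label{eq:cutoff}
\chi_i=t(A_i+t)^{-1}Q_i\one,\qquad\chi=\sum_i\chi_i=tG_t\one,\qquad g_t=(1-\chi)_+^2 .
\end{equation}
Further, let $\omega_t=2-\chi$ where $\chi\le1$, and $\omega_t=1/\chi$ where $\chi>1$. Then
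\begin{equation}
\label{eq:unity}
g_t+\omega_t\chi=1 .
\end{equation}

\begin{lemma}
\label{lem:chi}
We have $0\le\chi_i\le1$. For all $w\in V$ and $v\in V_i$,
\begin{align}
a_t(\chi_iw)&\le a_t(w), & \sum_ia_t(\chi_iw)&\le Na_t(w),\label{eq:chi-mult}\\
|\bar w\,\delta\chi_i|_E^2&\le4a_t(w), & |\bar w\,\delta\chi|_E^2&\le8N^2a_t(w),\label{eq:chi-hardy}\\
a_t((1-\chi_i)v)&\le a(v). & &\label{eq:chi-filter}
\end{align}
\end{lemma}
\begin{proof}
Both $(A_i+t)\chi_i=t\one_{X_i}$ and $(A_i+t)(\one_{X_i}-\chi_i)=A_i\one_{X_i}$ are nonnegative, so $0\le\chi_i\le1$. By definition,
\begin{equation}
\label{eq:chi-def}
a_t(\chi_i,z)=t(\one,z),\qquad z\in V_i .
\end{equation}
Hence \eqref{eq:ground} gives
\[
a_t(\chi_iw)=\sum_{e=\{x,y\}}c_e\,\chi_i(x)\chi_i(y)(\delta w)_e^2+t(\chi_i,w^2),
\]
and \eqref{eq:chi-mult} follows from $\chi_i\le1$ and $\chi\le N$.

Next, $\bar w\,\delta\chi_i=\delta(\chi_iw)-\bar\chi_i\,\delta w$, so that
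\[
|\bar w\,\delta\chi_i|_E^2\le2a_t(\chi_iw)+2|\bar\chi_i\,\delta w|_E^2 .
\]
The right-hand side is at most $4a_t(w)$, and its sum over $i$ is at most $4Na_t(w)$. Since $(\delta\chi)^2\le2N\sum_i(\delta\chi_i)^2$, this proves \eqref{eq:chi-hardy}.

Finally, let $\phi=1-\chi_i$. As $\phi v^2\in V_i$, \eqref{eq:chi-def} gives $a_t(\phi,\phi v^2)=a(\one,\phi v^2)=\sum_xb_x\phi(x)v(x)^2$. Inserting this in \eqref{eq:ground} and using $0\le\phi\le1$, we obtain \eqref{eq:chi-filter}.
\end{proof}

The next lemma contains the estimates on which the construction rests. The point of the last two is that $t$ is absent from their right-hand sides.

\begin{lemma}
\label{lem:key}
For all $u\in V$ and $v\in V_i$, $i\in\I$,
\begin{align}
a_t(\omega_tu)&\lesssim a_t(u),\label{eq:key-omega}\\
a_t(g_tv)&\lesssim a(v),\label{eq:key-g}\\
a_t(\chi u-tG_tu)&\lesssim a(u).\label{eq:key-comm}
\end{align}
\end{lemma}
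\begin{proof}
We have $0\le\omega_t\le2$ and $|\delta\omega_t|\le|\delta\chi|$. So \eqref{eq:key-omega} follows from $\delta(\omega_tu)=\bar\omega_t\,\delta u+\bar u\,\delta\omega_t$ and \eqref{eq:chi-hardy}.

For \eqref{eq:key-g}, let $p=(1-\chi)_+$ and $w=(1-\chi_i)|v|$. Then $0\le p\le1-\chi_i$, so $|g_tv|\le|pv|\le w$. By \eqref{eq:chi-filter}, $a_t(w)\le a(|v|)\le a(v)$. The zero-order terms of $a_t(g_tv)$ are therefore bounded by $a(v)$. On an edge with end points $x,y$,
\[
\delta(p^2v)=p(x)p(y)\,\delta v+2\,\overline{pv}\;\delta p .
\]
As $|\delta p|\le|\delta\chi|$, \eqref{eq:chi-hardy} yields
\[
|\delta(g_tv)|_E^2\le2a(v)+8\,|\bar w\,\delta\chi|_E^2\le(2+64N^2)\,a(v).
\]

For \eqref{eq:key-comm}, write $\chi u-tG_tu=\sum_iz_i$, with $z_i=\chi_iu-t(A_i+t)^{-1}Q_iu\in V_i$. By \eqref{eq:chi-def}, $t(u,z_i)=a_t(\chi_i,uz_i)$. Thus
\[
a_t(z_i)=a_t(\chi_iu,z_i)-a_t(\chi_i,uz_i)=\sum_{e}c_e\,(\delta u)_e\,\big(\bar\chi_i\,\delta z_i-\bar z_i\,\delta\chi_i\big)_e ,
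\]
where the zero-order terms have cancelled and we have used the product rule. Only the set $E_i$ of edges meeting $X_i$ contributes. The Cauchy--Schwarz inequality and the first estimate in \eqref{eq:chi-hardy} give $a_t(z_i)\le9\sum_{e\in E_i}c_e(\delta u)_e^2$. Hence $\sum_ia_t(z_i)\le18Na(u)$, and \eqref{eq:overlap} completes the proof.
\end{proof}

We define the rescaled coarse space and the corresponding coarse solve by
\[
W_t=\{g_tv_0\,:\,v_0\in V_0\},\qquad Z_t=(A_{W_t}+t)^{-1}Q_{W_t},
\]
with $Z_t=0$ if $W_t=\{0\}$. Note that $\dim W_t\le\dim V_0$ and $Z_t\le(A+t)^{-1}$.

For negative powers we need to approximate $tA(A+t)^{-1}$, whose quadratic form is
\begin{equation}
\label{eq:Kfunctional}
\big(tA(A+t)^{-1}u,u\big)=\min_{v\in V}\ a(v)+t\norm{u-v}^2 .
\end{equation}
We replace the minimizer by the result of one weighted Schwarz step followed by a coarse correction. That is, we set
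\[
S_tu=\omega_t\,tG_tu,\qquad F_tu=S_tu+Z_t\big(tu-(A+t)S_tu\big),
\]
and
\[
M_t=F_t^*AF_t+t(I-F_t)^*(I-F_t).
\]

\begin{theorem}
\label{thm:shifted}
Let $A$ be a graph Laplacian with a cover of multiplicity $N$, let $V_0$ be any subspace, and let $K$ be given by \eqref{eq:K}. Then, for every $t>0$,
\begin{gather}
(KA+t)^{-1}\lesssim G_t+Z_t\le(2N+1)(A+t)^{-1},\label{eq:shifted}\\
tA(A+t)^{-1}\le M_t\lesssim tKA(KA+t)^{-1}.\label{eq:Mt}
\end{gather}
\end{theorem}
\begin{proof}
Fix $u\in V$, with the decomposition \eqref{eq:stable}. By \eqref{eq:unity},
\[
u=g_tu_0+\sum_iv_i,\qquad v_i=g_tu_i+\chi_i\omega_tu\in V_i .
\]
From \eqref{eq:key-g}, \eqref{eq:chi-mult} and \eqref{eq:key-omega} we get
\[
\sum_ia_t(v_i)\lesssim\sum_ia(u_i)+a_t(u)\lesssim Ka(u)+t\norm{u}^2 .
\]
By \eqref{eq:overlap}, the same bound holds for $a_t(g_tu_0)=a_t(u-\sum_iv_i)$. The lower bound in \eqref{eq:shifted} now follows from \eqref{eq:asm}, and the upper bound from \eqref{eq:overlap}.

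By the definition of $Z_t$, the function $F_tu$ minimizes the functional in \eqref{eq:Kfunctional} over $S_tu+W_t$. Thus
\begin{equation}
\label{eq:Mt-min}
(M_tu,u)=\min_{v\in S_tu+W_t}\ a(v)+t\norm{u-v}^2,
\end{equation}
which gives the lower bound in \eqref{eq:Mt}. For the upper bound we make two choices of $v$.

First take $v=S_tu$. By \eqref{eq:key-omega} and \eqref{eq:overlap},
\[
a_t(v)\lesssim\sum_ia_t\big(t(A_i+t)^{-1}Q_iu\big)\le\sum_it\norm{Q_iu}^2\le Nt\norm{u}^2 .
\]
Hence $(M_tu,u)\lesssim t\norm{u}^2$.

Next take $v=S_tu+g_tu_0$. By \eqref{eq:unity},
\[
u-v=\sum_ig_tu_i+\omega_t(\chi u-tG_tu).
\]
Lemma \ref{lem:key}, \eqref{eq:overlap} and \eqref{eq:stable} give $a_t(u-v)\lesssim Ka(u)$. Hence
\[
(M_tu,u)\le2a(u)+2a_t(u-v)\lesssim Ka(u).
\]

Both estimates hold for all $u$, and $M_t\ge0$. So for every $w\in V$,
\[
(M_tu,u)\le2(M_tw,w)+2\big(M_t(u-w),u-w\big)\lesssim Ka(w)+t\norm{u-w}^2 .
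\]
It remains to minimize over $w$, using \eqref{eq:Kfunctional} with $KA$ in place of $A$.
\end{proof}

\subsection{Fractional powers}
Choose $0<t_0\le\lmin(A)$, set $t_j=2^jt_0$ for $j\ge0$, and choose $L\ge0$ with $t_L\ge\lmax(A)$. If $t_0=\lmin(A)$, one can take $L=\lceil\log_2\kappa(A)\rceil$. With $t_{-1}=0$, let
\[
\gamma_{s,j}=\frac{\sin\pi s}{\pi}\int_{t_{j-1}}^{t_j}t^{-s}\,dt,\qquad r_s(x)=\sum_{j=0}^L\frac{\gamma_{s,j}}{x+t_j},\qquad 0<s<1.
\]
If $x\ge t_0$ and $t_{j-1}\le t\le t_j$, then $x+t\le x+t_j\le2(x+t)$. The part of \eqref{eq:integral} with $t>t_L$ is at most $\frac{\sin\pi s}{\pi s}t_L^{-s}\le t_L^{-s}$. Therefore
\begin{equation}
\label{eq:quadrature}
r_s(x)\le x^{-s}\le2r_s(x)+t_L^{-s},\qquad x\ge t_0 .
\end{equation}
For $0<s<1$, our preconditioners for $A^s$ and $A^{-s}$ are
\begin{equation}
\label{eq:Bs}
B_s=R_s+\sum_{j=0}^L\gamma_{s,j}Z_{t_j},\qquad B_{-s}=t_L^{s-1}A+\sum_{j=0}^L\frac{\gamma_{1-s,j}}{t_j}M_{t_j}.
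\end{equation}

\begin{theorem}
\label{thm:twolevel}
Under the assumptions of Theorem \ref{thm:shifted}, for every $s\in(0,1)$,
\[
K^{-s}A^{-s}\lesssim B_s\le(2N+1)A^{-s},\qquad\tfrac12A^s\le B_{-s}\lesssim K^sA^s .
\]
In particular, there is a constant $C(N)$, depending only on $N$, such that
\[
\kappa(B_sA^s)\le C(N)\,\kappa(BA)^{|s|},\qquad0<|s|<1 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:general} and \eqref{eq:overlap}, $R_s\le N^{1-s}(2N)^sA^{-s}\le2NA^{-s}$. Moreover, $\sum_j\gamma_{s,j}Z_{t_j}\le r_s(A)\le A^{-s}$. This is the upper bound for $B_s$.

The spectrum of each $A_i$ lies in $[t_0,t_L]$. Hence $R_s\ge t_L^{-s}R_0\ge t_L^{-s}$, and by \eqref{eq:quadrature} also $R_s\ge\sum_j\gamma_{s,j}G_{t_j}$. With \eqref{eq:shifted}, this gives
\[
B_s\ge t_L^{-s}\qquad\text{and}\qquad B_s\ge\sum_j\gamma_{s,j}(G_{t_j}+Z_{t_j})\gtrsim r_s(KA).
\]
Since $KA\ge t_0$, \eqref{eq:quadrature} shows that $B_s\gtrsim(KA)^{-s}$.

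For the negative power, \eqref{eq:Mt} gives
\[
t_L^{s-1}A+A\,r_{1-s}(A)\le B_{-s}\lesssim t_L^{s-1}A+KA\,r_{1-s}(KA).
\]
By \eqref{eq:quadrature} with $1-s$ in place of $s$, the left-hand side is at least $\frac12A^s$, and $KA\,r_{1-s}(KA)\le(KA)^s$. Finally, $t_L^{s-1}A\le A^s$, because $A\le t_L$.
\end{proof}

By section \ref{sec:fem}, a coarse space that is robust with respect to $\alpha$ for the Lagrange or the mixed Laplacian thus gives preconditioners for its fractional powers that are robust with respect to $\alpha$, $\beta$ and $s$. The construction is carried out with the equivalent graph Laplacian.

\begin{rem}
The spaces $W_{t_j}$ do not depend on $s$. Each is found by one solve per subdomain. It is spanned by the basis functions of $V_0$ multiplied by $g_{t_j}$, so supports do not grow, although the products may be linearly dependent. An application of \eqref{eq:Bs} takes $O(L+1)$ coarse solves. No fractional power of an operator appears in $B_{-s}$. The proof shows that $R_s$ may be replaced in $B_s$ by $t_L^{-s}+\sum_j\gamma_{s,j}G_{t_j}$, with $2N+2$ in the upper bound, and then none appears in $B_s$ either. We have assumed exact local and coarse solves, and we make no claim of linear complexity.
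\end{rem}

\section{Counterexamples}
\label{sec:examples}

We now show that the original coarse space is not enough in Theorem \ref{thm:twolevel}, and that the interpolation principle fails for $H(\dv)$ operators.

\subsection{The size of the coarse space}
The coarse part of $B_s$ has rank at most $(L+1)\dim V_0$. This logarithmic growth is necessary in general.

\begin{theorem}
\label{thm:log}
Fix $s\in(0,1)$. There is a sequence of graph Laplacians with $\kappa(A)\to\infty$, covered by single nodes, and with one-dimensional coarse spaces, such that $\kappa(BA)\lesssim1$, while
\[
\kappa\big((R_s+Z)A^s\big)\gtrsim\Big(\frac{\log\kappa(A)}{1+\rank Z}\Big)^2
\]
for every symmetric $Z\ge0$. The constants depend only on $s$.
\end{theorem}
\begin{proof}
Let $X=\{1,\dots,n\}$, $m_j=4^{-sj}$ and $c_j=4^{(1-s)j}$. With $u(0)=0$ and $\xi_j=u(j)-u(j-1)$, set $a(u)=\sum_{j=1}^nc_j\xi_j^2$. Let $V_0$ consist of the constants. Note that $c_j\le a(\one_{\{j\}})\le5c_j$ and $m_j^{1-s}c_j^s=1$. We have
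\[
c_j^{1/2}|u(j)-u(n)|\le\sum_{l>j}2^{-(1-s)(l-j)}c_l^{1/2}|\xi_l|,\qquad m_j^{1/2}|u(j)|\le\sum_{l\le j}2^{-s(j-l)}m_l^{1/2}|\xi_l| .
\]
Young's convolution inequality gives
\begin{equation}
\label{eq:hardy}
\sum_jc_j\big(u(j)-u(n)\big)^2\lesssim a(u),\qquad\norm{u}^2\lesssim\sum_jm_j\xi_j^2 .
\end{equation}
Also $a(u(n)\one)=c_1u(n)^2\lesssim a(u)$, by the Cauchy--Schwarz inequality. So the decomposition with coarse part $u(n)\one$ is stable, and $\kappa(BA)\lesssim1$ by \eqref{eq:asm} and \eqref{eq:overlap}. Further, $1\lesssim A\lesssim4^n$, and testing with $\one_{\{1\}}$ and $\one_{\{n\}}$ shows that $\kappa(A)\simeq4^n$.

We apply \eqref{eq:heinz} to the map $\xi\mapsto u$, with the forms $\sum_jm_j\xi_j^2$ and $\sum_jc_j\xi_j^2$ on its domain. By \eqref{eq:hardy},
\[
(A^su,u)\lesssim\sum_j\xi_j^2,\qquad\text{whereas}\qquad(R_s^{-1}u,u)=\sum_jm_j^{1-s}a(\one_{\{j\}})^su(j)^2\ge\sum_ju(j)^2 .
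\]
The eigenvalues of $\sum_j\xi_j^2$ relative to $\sum_ju(j)^2$ are $4\sin^2\frac{(2l-1)\pi}{4n+2}\le(\pi l/n)^2$, $l=1,\dots,n$.

Let $k=\rank Z$. We may assume $k<n$, as the claim is trivial otherwise. Then
\[
(A^su,u)\lesssim\Big(\frac{k+1}{n}\Big)^2(R_s^{-1}u,u)
\]
on a space of dimension $k+1$. This space contains a nonzero element of $R_s(\ker Z)$, on which $(R_s+Z)^{-1}$ and $R_s^{-1}$ agree. Hence $\lmin((R_s+Z)A^s)\lesssim((k+1)/n)^2$. Since $R_s\ge\lmax(A)^{-s}$, we have $\lmax((R_s+Z)A^s)\ge1$, and the result follows.
\end{proof}

The choice $Z=A_{V_0}^{-s}Q_{V_0}$ is the operator \eqref{eq:Rs} with the coarse space included. Its condition number is at most $2$ for the exponent $0$ and is bounded for the exponent $1$, but it is unbounded for the exponent $s$.

\subsection{Fractional $H(\dv)$ operators}
Let $\Omega=(0,1)^2$, and let $\T_h$ consist of squares of side $h=1/n\le1/8$, cut by parallel diagonals. We use the operators \eqref{eq:mixed} with $r=0$. For a vertex $\nu$, let $\Sigma_\nu$ be the space of fields in $\Sigma_h$ supported on the triangles containing $\nu$. These are the patch spaces of \cite{AFW}. With them and $A=\Lambda_h$, the operator \eqref{eq:Rs} is the smoother of \cite{B}. For $\alpha=\beta=1$ we have $\kappa(\Lambda_h)\simeq h^{-2}$, so the next result says that this smoother attains the worst case of \eqref{eq:general}.

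\begin{theorem}
\label{thm:gap}
Let $\alpha=\beta=1$ and $s\in(0,1)$, and let $R_s$ be the patch smoother for $\Lambda_h^s$. The smallest constant $C$ with $R_1^s\le CR_s$ satisfies $C\simeq h^{-2s(1-s)}$, uniformly in $h$.
\end{theorem}
\begin{proof}
By finite overlap and the $L^2$ stability of the Raviart--Thomas basis, $R_0\simeq1$. So the upper bound for $C$ follows from Lemma \ref{lem:general}.

Let $\Pi_\nu$ be the orthogonal projection onto the divergence-free fields in $\Sigma_\nu$, and let $\Pi=\sum_\nu\Pi_\nu$. The local operator on $\Sigma_\nu$ is the identity on these fields. On their orthogonal complement it is $\gtrsim h^{-2}$, by scaling, since there are only finitely many types of patches. Thus
\begin{equation}
\label{eq:Pi}
R_1\ge\Pi,\qquad R_s\lesssim\Pi+h^{2s}.
\end{equation}

The divergence-free fields in $\Sigma_h$ are the fields $\tau=\curl\psi$, with $\psi$ continuous, piecewise linear and of mean zero. We claim that $\Pi$ is invertible on this space, with
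\begin{equation}
\label{eq:Pi-inverse}
(\Pi^{-1}\tau,\tau)\simeq h^{-2}\norm{\psi}^2 .
\end{equation}
Indeed, with the hat functions $\varphi_\nu$, the decomposition $\tau=\sum_\nu\psi(\nu)\curl\varphi_\nu$ and \eqref{eq:asm} give invertibility and the upper bound. Conversely, let $\tau=\sum_\nu\tau_\nu$, with $\tau_\nu\in\Sigma_\nu$ divergence-free. The part of $\Omega$ outside the square of side $2h$ centered at $\nu$ is connected. So $\tau_\nu=\curl\psi_\nu$ for a function $\psi_\nu$ vanishing there, and $\norm{\psi_\nu}\lesssim h\norm{\tau_\nu}$. As $\psi$ has mean zero and differs from $\sum_\nu\psi_\nu$ by a constant, $\norm{\psi}^2\lesssim h^2\sum_\nu\norm{\tau_\nu}^2$. This proves \eqref{eq:Pi-inverse}.

For all nonzero continuous piecewise linear $\psi$, the quotient $h^2\norm{\nabla\psi}^2/\norm{\psi}^2$ is equivalent to the Rayleigh quotient of the unweighted Laplacian on the square grid with $(n+1)^2$ nodes. The eigenvalues of the latter are
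\[
4\sin^2\frac{\pi i}{2n+2}+4\sin^2\frac{\pi j}{2n+2}\simeq h^2(i^2+j^2),\qquad0\le i,j\le n .
\]
By \eqref{eq:Pi-inverse} and the min-max principle, the nonzero ones are comparable, in increasing order, to the nonzero eigenvalues of $\Pi$. Taking $i=\lceil h^{s-1}\rceil$ and $j=0$, we find a unit eigenvector $f$ of $\Pi$ with eigenvalue $\mu\simeq h^{2s}$. By \eqref{eq:Pi} and the L\"owner--Heinz inequality,
\[
(R_sf,f)\lesssim h^{2s},\qquad(R_1^sf,f)\ge\mu^s\gtrsim h^{2s^2}.\qedhere
\]
\end{proof}

We finally turn to the complete preconditioners of \cite{B}. Fix meshes $\T_1,\dots,\T_J=\T_h$ of the above type, with $J\ge2$, each obtained from the previous one by halving the mesh size. Only the finest one is required to satisfy $h\le1/8$. Let $\mathcal W$ be the family consisting of the Raviart--Thomas space on $\T_1$ and of the vertex patch spaces on $\T_2,\dots,\T_J$. The additive multigrid operator of \cite{B} is
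\[
B^s_{\dv}=\sum_{W\in\mathcal W}\Lambda_W^{-s}Q_W,
\]
where $\Lambda_W=Q_W\Lambda_h|_W$, and projections refer to $(\cdot,\cdot)_\alpha$. The auxiliary space preconditioner for $A_h^{s-1}$ is $\nabla_h^*B_{\dv}^s\nabla_h$. We write
\[
\kappa_s=\kappa(B^s_{\dv}\Lambda_h^s),\qquad\hat\kappa_s=\kappa(\nabla_h^*B^s_{\dv}\nabla_hA_h^{s-1}).
\]

\begin{theorem}
\label{thm:hdiv}
For every $s\in(0,1)$ and $\rho\ge1$ there are positive elementwise constant coefficients $\alpha$ and $\beta$, equal to $1$ outside four triangles of $\T_h$, such that
\[
\kappa(\Lambda_h)\simeq\rho,\qquad\kappa_0\simeq\kappa_1\simeq\hat\kappa_0\simeq\hat\kappa_1\simeq1,\qquad\kappa_s\simeq\hat\kappa_s\simeq\rho^{s(1-s)} .
\]
The constants depend only on the meshes.
\end{theorem}
\begin{proof}
Take three consecutive squares in one row of $\T_h$, away from $\partial\Omega$. Let $T_1,T_2$ be the two halves of the middle square. Let $T_0$ and $T_3$ be the triangles adjoining this square along its left and right sides. Set
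\[
\alpha=\varepsilon:=\rho^{-s}\ \text{ on }D=T_0\cup T_1\cup T_2\cup T_3,\qquad\beta=\eta:=\rho^{1-s}\ \text{ on }T_1\cup T_2,
\]
and let the coefficients be $1$ elsewhere. Let $Y\subset\Sigma_h$ be the fields vanishing outside $D$, and $U\subset\Sigma_h$ those that are divergence-free on $T_1\cup T_2$.

A field in $Y$ is determined by its fluxes through the three interior edges of the chain $D$. Hence $\dv$ is injective on $Y$, and $Y\cap U$ is spanned by the field $\zeta$ that carries a unit flux from $T_0$ to $T_3$. As $T_0$ and $T_3$ have no common vertex, $\zeta$ lies in no patch space of $\T_J$. As $D$ contains no triangle of a coarser mesh, it lies in no space of a coarser level either. Thus
\begin{equation}
\label{eq:transversal}
W\cap Y\cap U=\{0\},\qquad W\in\mathcal W .
\end{equation}
Let $|\cdot|$ and $\dist$ refer to the unweighted $L^2$ norm. On a fixed finite-dimensional space, seminorms with the same kernel are equivalent. Therefore
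\begin{equation}
\label{eq:norms}
(\tau,\tau)_\alpha\simeq\varepsilon|\tau|^2+\dist(\tau,Y)^2,\qquad(\Lambda_h\tau,\tau)_\alpha\simeq|\tau|^2+\eta\dist(\tau,U)^2,
\end{equation}
where the second equivalence uses the injectivity of $\dv$ on $Y$. Since $\lmin(\Lambda_h)=1$ and $Y\not\subset U$, it follows that $\kappa(\Lambda_h)\simeq\eta/\varepsilon=\rho$.

\emph{The end points.} The largest eigenvalues of $B^0_{\dv}$ and $B^1_{\dv}\Lambda_h$ are at most the number of spaces in $\mathcal W$. The expansion in the Raviart--Thomas basis is $L^2$-stable on each triangle, and hence stable in $(\cdot,\cdot)_\alpha$. So $B^0_{\dv}\gtrsim1$, and $\kappa_0\simeq1$.

Next we show that $U=\sum_\nu(U\cap\Sigma_\nu)$. On the square $T_1\cup T_2$, a field in $U$ agrees with a combination of the fields $\curl\varphi_\nu\in U\cap\Sigma_\nu$ of the four corners. The difference is a combination of basis functions that vanish on the square, and each of these lies in some $U\cap\Sigma_\nu$. Now write $\tau=\tau'+\tau''$, with $\tau'\in U$ and $|\tau''|=\dist(\tau,U)$. Decompose $\tau'$ into the spaces $U\cap\Sigma_\nu$, and $\tau''$ into the spaces $\Sigma_\nu$, by linear maps independent of the coefficients. By \eqref{eq:norms}, the total energy of this decomposition is $\lesssim|\tau'|^2+\eta|\tau''|^2\lesssim(\Lambda_h\tau,\tau)_\alpha$. Hence $\kappa_1\simeq1$, and \eqref{eq:general-kappa} gives $\kappa_s\lesssim\rho^{s(1-s)}$.

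\emph{The auxiliary space preconditioner.} Since $\alpha\le1\le\beta$, and $\dv$ maps $\Sigma_h$ onto $S_h$, we have $A_h\gtrsim1$. From $\Lambda_h\nabla_h=\nabla_h(I+A_h)$ we get, for $\theta\in[0,1]$,
\[
\nabla_h^*\Lambda_h^{-\theta}\nabla_h=A_h(I+A_h)^{-\theta}\simeq A_h^{1-\theta}.
\]
So $\hat\kappa_\theta$ is comparable to the ratio of the largest and the smallest value of
\[
q_\theta(f)=\frac{(B^\theta_{\dv}f,f)_\alpha}{(\Lambda_h^{-\theta}f,f)_\alpha},\qquad0\ne f\in\nabla_hS_h .
\]
In particular $\hat\kappa_\theta\lesssim\kappa_\theta$, and it remains to show that $\hat\kappa_s\gtrsim\rho^{s(1-s)}$. An eigenvector for $\lmax(\Lambda_h)>1$ lies in $\nabla_hS_h$, and $B^s_{\dv}\ge\lmax(\Lambda_h)^{-s}B^0_{\dv}$. Thus $\max q_s\gtrsim1$.

\emph{The smallest value of $q_s$.} Let $W\in\mathcal W$. By \eqref{eq:transversal}, $W=(W\cap Y)\oplus(W\cap U)\oplus W'$ for a fixed space $W'$. Write $\tau=y+z+w\in W$ accordingly. By \eqref{eq:norms},
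\[
\varepsilon|y|^2+|z|^2+|w|^2\lesssim(\tau,\tau)_\alpha,\qquad\eta|y|^2+|z|^2+|w|^2\lesssim(\Lambda_W\tau,\tau)_\alpha .
\]
As $\varepsilon^{1-s}\eta^s=1$, \eqref{eq:heinz} applied to the map $\tau\mapsto(y,z,w)$ gives $|\tau|^2\lesssim(\Lambda_W^s\tau,\tau)_\alpha$.

Take $f=\nabla_h\one_{T_0}$. The functional $(f,\tau)_\alpha=-\int_{T_0}\dv\tau$ does not depend on the coefficients, so
\[
(B^s_{\dv}f,f)_\alpha=\sum_{W\in\mathcal W}\ \sup_{0\ne\tau\in W}\frac{(f,\tau)_\alpha^2}{(\Lambda_W^s\tau,\tau)_\alpha}\lesssim1 .
\]
On the other hand, $|(f,\zeta)_\alpha|=1$. By H\"older's inequality and \eqref{eq:norms},
\[
(\Lambda_h^s\zeta,\zeta)_\alpha\le(\zeta,\zeta)_\alpha^{1-s}(\Lambda_h\zeta,\zeta)_\alpha^s\lesssim\varepsilon^{1-s}=\rho^{-s(1-s)} .
\]
Hence $(\Lambda_h^{-s}f,f)_\alpha\gtrsim\rho^{s(1-s)}$, and $q_s(f)\lesssim\rho^{-s(1-s)}$. This completes the proof.
\end{proof}

\begin{rem}
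By section \ref{sec:fem}, the operator $A_h$ in Theorem \ref{thm:hdiv} is equivalent to a graph Laplacian, uniformly in $\rho$. Any two-level method for $A_h$ with $N$ and $K$ bounded independently of $\rho$ therefore gives a uniform preconditioner for $A_h^{s-1}$, by Theorem \ref{thm:twolevel}. The loss in Theorem \ref{thm:hdiv} comes from the fractional $H(\dv)$ multigrid operator, and is not inherent in the problem of negative order.
\end{rem}

\end{document}
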